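# 0-Step Capturability of the 3D Variable-Height Inverted Pendulum under Height, Normal Force and Stiffness Limits

Claude

*Autonomous unpublished manuscript*

*Abstract* — García, Griffin and Pratt showed that the 3D Variable-Height Inverted Pendulum (VHIP) can stop without stepping exactly when its contact surface meets the region below the ballistic trajectory. Their criterion allows unlimited forces and heights. We give necessary and sufficient conditions when these are limited. For a flat convex foot, with two-sided limits on both the height and the normal force, the ballistic region is replaced by a segment whose ends come from two bang-bang vertical motions. The force limits may depend on height and vertical velocity, provided they are Lipschitz, nondecreasing in height and nondegenerate. When the only limits are positive lower and upper bounds on the leg stiffness, we obtain a closed form for every compact convex contact set. This closes the gap between the inner and outer approximations of Liu, Chen, Wensing and Zhang. Finally, we add Coulomb friction to the height and force limits, and decide capturability on a horizontal foot for the 2D VHIP and for a rectangular foot pushed parallel to a side.

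## I. Introduction

A pushed robot has to decide whether it can stop without taking a step. At constant height of the Center of Mass (CoM), the Capture Point answers this question [1]. Moving the CoM vertically enlarges the set of recoverable states, and the VHIP is the simplest model of this effect.

Koolen et al. [2], building on the orbital energy of [3], found the capturable states of the 2D VHIP with a fixed Center of Pressure (CoP) and unilateral contact. An upper bound on the leg stiffness was added in [4]. García, Griffin and Pratt [5, Lemma 3] solved the 3D problem with variable CoP: a state is capturable if and only if the contact surface meets the region below the ballistic trajectory. They also state a version with an upper stiffness bound. As they point out, the recovering motions may come arbitrarily close to the ground or rise arbitrarily high. They leave kinematic limits, direct force limits and friction open, and single out friction together with limited actuation as difficult.

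Several works address such limits. Caron et al. [6] characterize capturing *inputs* under two-sided stiffness bounds by a boundedness condition, using the time-varying Divergent Component of Motion of [7], and compute them by optimization. Posa et al. [8] approximate capturable *states* by sums of squares. Van Hofslot et al. [9] study the 2D model with fixed CoP and no initial vertical velocity, treating height limits with impulsive forces and force limits with a prescribed bang-bang law. Del Prete et al. [10] include friction, with the CoM restricted to a straight line.

The closest analytical result we know is due to Liu et al. [11]. For the 2D VHIP with a finite foot and two-sided stiffness bounds, they give closed-form inner and outer approximations of the capturable set. The two do not coincide.

The contributions of this paper are:

- A monotonicity principle: raising the whole height trajectory moves the required CoP towards the initial CoM (Lemma 2 and Corollary 1).
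- The exact capturable set of the 3D VHIP on a flat foot under simultaneous height and normal force limits satisfying (A1) and (A2) below, for any initial velocity (Theorem 1).
- The exact capturable set in closed form under positive two-sided stiffness bounds alone, for any compact convex contact set (Theorem 2).
- Exact conditions with friction when the relevant part of the foot starts inside the friction cone (Corollary 4). Under height and force limits on a horizontal foot, we also cover every state of the 2D VHIP and every push parallel to a side of a rectangular foot (Theorem 3 and Corollary 5).

Section II presents the model. Section III studies a given vertical motion with a fixed CoP. Section IV proves the conditions for balance, and Section V adds friction. Section VI discusses what remains open.

## II. 3D VHIP Model with Limits

### A. Dynamical model

We use the model of [5]:

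$$\ddot r=u(r-p)+\mathbf g,\qquad u\ge0,\quad p\in CS, \tag{1}$$

where:

- $r$ is the CoM position, with initial state $(r_0,\dot r_0)$;
- $\mathbf g=-g e_z$ is gravity;
- $u$ is the stiffness, a measurable and locally bounded input;
- $p$ is the CoP, a measurable input;
- $CS\subset\mathbb R^3$ is the contact surface, which is nonempty, compact and convex.

A state is *(0-step) capturable* under given limits if some input respects them for all time and makes $r$ converge, with $\dot r\to0$. Our necessity proofs use only that $r$ and $\dot r$ are bounded. All the motions we construct end vertically above a point of $CS$.

Let $x\in\mathbb R^2$ be the horizontal position of the CoM. The *ballistic line* is $\{x_0+T\dot x_0:T\in\mathbb R\}$, and its *forward part* is given by $T\ge0$.

The foot is *flat* if $CS$ lies in a non-vertical plane. In that case $z$ denotes the vertical distance from this plane up to the CoM, and we identify $p$ and $CS$ with their horizontal projections. As in [5, Sec. V-H], (1) becomes

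$$\ddot x=u(x-p),\qquad \ddot z=uz-g. \tag{2}$$

On a horizontal foot, $uz$ is the normal force per unit mass. On an inclined foot it is a constant multiple of that force.

### B. Height and force limits

For a flat foot and $0<z_-<z_+<\infty$, we impose

$$z_-\le z\le z_+,\qquad F_-(z,\dot z)\le uz\le F_+(z,\dot z). \tag{3}$$

Whenever (3) is imposed, we take $z_0\in[z_-,z_+]$ and assume:

- **(A1)** The functions $F_\pm$ are Lipschitz on $[z_-,z_+]\times\mathbb R$, nondecreasing in $z$, and satisfy $0\le F_-\le F_+$.
- **(A2)** The robot can stand at some allowed height, meaning $F_-(z,0)\le g\le F_+(z,0)$ there. Each equation $F_\pm(z,0)=g$ has at most one solution in $[z_-,z_+]$.

Constant bounds $0\le f_-<g<f_+$ satisfy these assumptions. So do the combined force and stiffness bounds $F_-=\max(f_-,u_-z)$ and $F_+=\min(f_+,u_+z)$, on any height range where $F_-\le F_+$ and standing is possible. Force–velocity curves are also allowed.

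Write $A_\pm=F_\pm-g$, and extend these functions to all real $z$ by clamping $z$ to $[z_-,z_+]$. The assumptions give

$$A_-(z_-,0)\le0\le A_+(z_+,0). \tag{4}$$

A *profile* is a function $z:[0,\infty)\to[z_-,z_+]$ with locally Lipschitz derivative such that $A_-(z,\dot z)\le\ddot z\le A_+(z,\dot z)$ almost everywhere. It determines the stiffness $u=(\ddot z+g)/z$. It *comes to rest* if $z$ converges and $\dot z\to0$. Let $\mathcal Z$ be the set of profiles starting at $(z_0,\dot z_0)$.

Since $\ddot z\ge-g$, we have $z(t\pm1)\ge z(t)\pm\dot z(t)-g/2$ whenever $t\pm1\ge0$, and $\dot z\ge\dot z_0-g$ on $[0,1]$. Hence $\dot z$, and therefore $\ddot z$, is bounded uniformly over time and over $\mathcal Z$.

## III. 3D VHIP with Fixed CoP

In this section the stiffness is given. We show that exactly one fixed CoP can work, that a moving CoP works only if this one does, and how this point depends on the height.

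### A. Position of the CoP

Part (a) of the next lemma is the boundedness condition of [6]. We include its short proof.

**Lemma 1**: *Let $\varphi>0$ solve $\ddot\varphi=u\varphi$ with $\varphi(0)=1$, and suppose $\varphi,\dot\varphi\to0$ exponentially. Then $\dot\varphi<0$. Define*

$$T=-\frac1{\dot\varphi(0)},\qquad h=T\int_0^\infty\varphi\,dt,\qquad p^*=r_0+T\dot r_0+h\mathbf g. \tag{5}$$

*(a) If some CoP input in $CS$ keeps $r$ and $\dot r$ bounded, then $p^*\in CS$.*

*(b) The fixed CoP $p\equiv p^*$ gives*

$$r(t)-p^*=\varphi(t)\big(r_0-p^*+\gamma(t)e_z\big),\qquad \gamma(t)=g\int_0^t\frac{\int_s^\infty\varphi}{\varphi(s)^2}\,ds\ge0. \tag{6}$$

*Proof:* A positive convex function tending to zero has negative derivative. From (1),

$$\frac{d}{dt}(\varphi\dot r-\dot\varphi r)=-u\varphi\,p+\varphi\,\mathbf g. \tag{7}$$

For a bounded motion, integration gives $p^*=\int_0^\infty Tu\varphi\,p\,dt$. The weight $Tu\varphi=T\ddot\varphi$ is nonnegative and has integral one. Since $CS$ is closed and convex, (a) follows.

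For (b), note that $\frac{d^2}{dt^2}(\varphi\gamma)=u\varphi\gamma-g$, so (6) solves (1). Its initial position is $r_0$, and its initial velocity is $(p^*-r_0+ghe_z)/T=\dot r_0$. □

### B. Monotonicity in the height

The usual way to find $\varphi$ is through the Riccati equation $\dot\omega=\omega^2-u$ for $\omega=-\dot\varphi/\varphi$ [6], [7]. We use the variable $q=z(\dot z+\omega z)$, whose equation contains the height but none of its derivatives.

**Lemma 2**: *For each profile $z$, the equation*

$$\dot q=\frac{q^2}{z^2}-gz \tag{8}$$

*has exactly one solution $q[z]$ on $[0,\infty)$ with values in $J=\big[\sqrt{gz_-^3},\sqrt{gz_+^3}\big]$. If $z_1\ge z_2$ on $[t,\infty)$, then $q[z_1](t)\ge q[z_2](t)$. Moreover, $q[z](t)$ is continuous under locally uniform convergence of $z$.*

*Proof:* The right side of (8) is nonpositive at the lower end of $J$ and nonnegative at the upper end. So $J$ is invariant backward in time. The sets of initial values whose solutions stay in $J$ on $[0,n]$ are therefore nonempty, compact and nested. This gives existence.

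Let $q_1,q_2$ be solutions in $J$ for the profiles $z_1,z_2$. Then

$$\frac{d}{dt}(q_1-q_2)=\kappa\,(q_1-q_2)-c\,(z_1-z_2),$$

$$\kappa=\frac{q_1+q_2}{z_1^2},\qquad c=g+\frac{q_2^2(z_1+z_2)}{z_1^2z_2^2}.$$

Both $\kappa$ and $c$ lie between positive constants that depend only on $g$ and $z_\pm$. Since $q_1-q_2$ is bounded,

$$q_1(t)-q_2(t)=\int_t^\infty e^{-\int_t^s\kappa}\,c(s)\big(z_1(s)-z_2(s)\big)\,ds.$$

Uniqueness and monotonicity follow at once, and continuity follows by dominated convergence. □

For a profile $z$ and a motion with this height, define

$$\omega=\frac{q[z]}{z^2}-\frac{\dot z}{z},\qquad T[z]=\frac1{\omega(0)},\qquad \xi=x+\frac{\dot x}{\omega}. \tag{9}$$

**Corollary 1**: *The function $\omega$ is positive, and:*

*(a) On $\mathcal Z$, the map $T$ is continuous under locally uniform convergence, and $z_1\ge z_2$ implies $T[z_1]\le T[z_2]$.*

*(b) Every motion with height $z$ and bounded $x,\dot x$ has $\xi(t)\in CS$ for all $t$.*

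*(c) If $z$ comes to rest and $\xi(t')\in CS$, then fixing the CoP at $\xi(t')$ from time $t'$ on captures the robot. The motion has the form (6), with time counted from $t'$.*

*Proof:* Differentiating (9) and using (8) gives $\dot\omega=\omega^2-u$. Thus

$$\varphi(t)=e^{-\int_0^t\omega}=\frac{z(t)}{z_0}\,e^{-\int_0^tq/z^2}$$

solves $\ddot\varphi=u\varphi$. It decays exponentially, and so does $\dot\varphi=-\omega\varphi$, because $\omega$ is bounded. Lemma 1 gives $\omega>0$, and (a) follows from Lemma 2.

Integrating the vertical component of (7) shows that $p^*$ lies in the plane of the foot. Its horizontal position is $\xi(0)$. Parts (b) and (c) are now Lemma 1, applied after a shift of the time origin. □

## IV. 3D VHIP with Variable CoP

By Corollary 1, we need to know which values $T[z]$ can take. We will show that $\mathcal Z$ has one element that is highest at all times and one that is lowest at all times, and that they are joined by profiles that come to rest.

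### A. Highest and lowest profiles

Part (a) below is a case of the classical Kamke–Müller comparison principle.

**Lemma 3**: *Let $A$ be $A_-$ or $A_+$.*

*(a) Suppose $\ddot y\le A(y,\dot y)$ and $\ddot w\ge A(w,\dot w)$ on an interval. If $y\le w$ and $\dot y\le\dot w$ at its start, both inequalities hold throughout. In particular, $w-y$ is nondecreasing.*

*(b) A solution of $\ddot y=A(y,\dot y)$ that stays in $[z_-,z_+]$ forever comes to rest at a root of $A(\cdot,0)$.*

*Proof:* (a) Let $E=\max(y-w,0)+\max(\dot y-\dot w,0)$, and let $L$ be a Lipschitz constant of $A$. Where $\dot y>\dot w$, monotonicity in height gives $\ddot y-\ddot w\le LE$. So $\dot E\le(1+L)E$ almost everywhere, and Gronwall's inequality gives $E\equiv0$.

(b) If $\dot y(t_0)=0$, compare $y$ with the constant $y(t_0)$ using (a), in the order given by the sign of $A(y(t_0),0)$. This shows that $\dot y$ does not change sign after $t_0$. Hence $y$ is eventually monotone and has a limit $y^*$. Since $\ddot y$ is bounded, $\dot y\to0$. Then $\ddot y\to A(y^*,0)$, which must be zero. □

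Call a profile *rising* if there are times $0\le t_1\le t_2\le\infty$ such that

$$\ddot z=A_+\ \text{on }(0,t_1),\qquad \ddot z=A_-\ \text{on }(t_1,t_2),\qquad z=z_+\ \text{on }[t_2,\infty).$$

Physically, the leg pushes as hard as it can, then as little as it can, and finally holds the CoM at the upper limit. A *sinking* profile is defined by exchanging all subscripts $+$ and $-$. These are the familiar accelerate-then-brake motions of time-optimal control, and motions of this kind are used in [9].

For $\tau\in[0,\infty]$, let $y_\tau$ start at $(z_0,\dot z_0)$ and obey $\ddot y=A_+$ before time $\tau$ and $\ddot y=A_-$ afterwards. We call $(z_0,\dot z_0)$ *vertically viable* if

$$y_0(t)\le z_+\quad\text{and}\quad y_\infty(t)\ge z_-\qquad\text{for all }t\ge0. \tag{10}$$

That is, the least force avoids the upper limit and the greatest force avoids the lower one.

**Lemma 4**: *(a) Let $y$ be a rising profile and $z$ any profile. If $z\le y$ and $\dot z\le\dot y$ at some time, then $z\le y$ from that time on. The reversed statement holds for sinking profiles.*

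*(b) The set $\mathcal Z$ is nonempty if and only if (10) holds. In that case it contains exactly one rising profile $\overline z$ and exactly one sinking profile $\underline z$. Both come to rest, and $\underline z\le z\le\overline z$ for all $z\in\mathcal Z$.*

*Proof:* We treat rising profiles. The argument for sinking profiles is the mirror image.

(a) A tail of a rising profile is rising, so we may start at time $0$. Lemma 3(a) gives $z\le y$ up to $t_1$, and the claim is trivial after $t_2$. Suppose it fails in between. By the mean value theorem, there is $t_0\in(t_1,t_2)$ with

$$\delta:=z(t_0)-y(t_0)>0,\qquad \dot z(t_0)>\dot y(t_0).$$

Let $w$ solve $\ddot w=A_-(w,\dot w)$ from the state of $z$ at $t_0$. Applying Lemma 3(a) twice,

$$y+\delta\le w\le z\le z_+\qquad\text{on }[t_0,t_2).$$

If $t_2<\infty$, this contradicts $y(t_2)=z_+$. If $t_2=\infty$, then by Lemma 3(b), $y$ and $w$ converge to distinct roots of $A_-(\cdot,0)$ in $[z_-,z_+]$. This contradicts (A2).

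(b) Every $z\in\mathcal Z$ satisfies $y_0\le z\le y_\infty$ by Lemma 3(a), so (10) is necessary.

Assume (10). The set of $\tau\in[0,\infty]$ for which $y_\tau\le z_+$ at all times is closed and contains $0$. Let $\tau$ be its maximum and put $y=y_\tau$. If $\tau=\infty$, then $y$ is a rising profile. Otherwise, let $t_2\le\infty$ be the first time at which $(y,\dot y)=(z_+,0)$.

We claim that $y\ge z_-$ on $[0,t_2)$. Up to time $\tau$ this follows from (10). If it fails later, there is $t_0\in(\tau,t_2)$ with $y(t_0)<z_-$ and $\dot y(t_0)<0$. Take $\tau'$ slightly larger than $\tau$, so that $y_{\tau'}$ is $C^1$-close to $y$ on $[0,t_0]$.

- *After $t_0$.* The two strict inequalities at $t_0$ also hold for $y_{\tau'}$. By (4) and comparison with the constant $z_-$, we get $y_{\tau'}\le z_-$ on $[t_0,\infty)$.
- *Before $t_0$.* We have $y<z_+$ on $(0,t_0]$, since a contact at a positive time would have zero velocity. At time $0$, either $y<z_+$ or $\dot y<0$. So $y_{\tau'}\le z_+$ on $[0,t_0]$.

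This contradicts the maximality of $\tau$ and proves the claim.

If $t_2=\infty$, then $y$ is a rising profile. If $t_2<\infty$, then $A_-(z_+,0)\le0$, since otherwise $y$ would exceed $z_+$ just after $t_2$. Together with (4), this allows us to continue from $t_2$ by the constant $z_+$, and the result is a rising profile.

Part (a) shows that this profile dominates $\mathcal Z$, so it is unique. It is either eventually constant or covered by Lemma 3(b), so it comes to rest. □

Assume (10). For $0\le s<\infty$, let $z^s$ follow $\underline z$ until time $s$ and then follow the rising profile from the state reached. That rising profile exists by Lemma 4(b), because the tail of $\underline z$ is a profile. Thus $z^0=\overline z$, and we set $z^\infty=\underline z$. Every $z^s$ comes to rest. We can think of $s$ as the duration of an initial crouch.

**Lemma 5**: *The map $s\mapsto z^s$ is continuous on $[0,\infty]$ for locally uniform convergence.*

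*Proof:* Continuity at $\infty$ is clear. Let $s_n\to s<\infty$. The derivatives $\dot z^{s_n}$ and $\ddot z^{s_n}$ are uniformly bounded. So every subsequence has a further subsequence along which $z^{s_n}$ converges locally in $C^1$ and the two switching times of the rising part converge in $[0,\infty]$.

On a compact interval inside one of the limiting phases, all but finitely many of these profiles obey the same equation, and so does their limit. The limit therefore follows $\underline z$ until $s$ and is a rising profile afterwards. By uniqueness, it is $z^s$. □

### B. Necessary and sufficient condition for balance

Put $T_{\min}=T[\overline z]$ and $T_{\max}=T[\underline z]$. These numbers depend only on $(z_0,\dot z_0)$ and on the limits. Define the *Capture Segment*

$$\{x_0+T\dot x_0:\ T_{\min}\le T\le T_{\max}\}. \tag{11}$$

**Theorem 1**: *Consider the 3D VHIP with variable CoP on a flat foot, under the limits (3) with (A1) and (A2). A state is 0-step capturable if and only if it is vertically viable and its Capture Segment meets $CS$.*

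*Any point of the intersection can be used as a fixed CoP, with a force $uz$ that switches at most five times among $F_-$, $F_+$ and $g$.*

*Proof:* A capturing motion has a profile $z\in\mathcal Z$. Lemma 4 gives (10) and $\underline z\le z\le\overline z$. By Corollary 1(a) and (b), $T_{\min}\le T[z]\le T_{\max}$ and $x_0+T[z]\dot x_0\in CS$.

Conversely, assume (10) and let $x_0+T\dot x_0\in CS$ with $T\in[T_{\min},T_{\max}]$. The function $s\mapsto T[z^s]$ is continuous and goes from $T_{\min}$ to $T_{\max}$. Choose $s$ with $T[z^s]=T$ and apply Corollary 1(c). The profile $z^s$ has at most six phases. □

Testing the condition requires no trajectory optimization. For constant bounds $f_-<g<f_+$, condition (10) reads

$$-\sqrt{2(f_+-g)(z_0-z_-)}\le\dot z_0\le\sqrt{2(g-f_-)(z_+-z_0)}.$$

Each extreme profile then consists of at most two parabolic arcs followed by rest at $z_\pm$, where $q=\sqrt{gz_\pm^3}$. Integrating the scalar equation (8) backward over these arcs gives $T_{\min}$ and $T_{\max}$.

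In [5] the final position is prescribed. The next corollary covers this requirement.

**Corollary 2**: *In Theorem 1, suppose $F_-(z,0)<g<F_+(z,0)$ on $[z_-,z_+]$. If the state is vertically viable and (11) meets the interior of $CS\subset\mathbb R^2$, the CoM can be brought to rest at any height $z_f\in[z_-,z_+]$ above any $p_f\in CS$.*

*Proof:* Choose $z^s$ so that $\xi(0)$ is interior. By Lemma 3(b), $z^s$ is eventually constant. Append a slow, smooth transfer to $z_f$, which the strict inequalities allow. If the transfer starts late enough, $\xi(0)$ remains interior by Corollary 1(a).

For this new profile and a large time $t'$, put $\varepsilon=-T\dot\varphi(t')$ and define $p_1$ by $(1-\varepsilon)p_1+\varepsilon p_f=\xi(0)$. Since $\varepsilon\to0$ as $t'\to\infty$, we may assume $p_1\in CS$. Use the CoP $p_1$ until $t'$. Integrating (7) gives $\xi(t')=p_f$, and Corollary 1(c) completes the motion. □

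### C. Closed form under stiffness limits

In this subsection we replace (3) by the limits used in [6] and [11]:

$$0<u_-\le u\le u_+<\infty,\qquad u_-<u_+. \tag{12}$$

The contact set no longer has to be flat. Let $\alpha=u_+^{-1/2}$ and $\beta=u_-^{-1/2}$. For $T\in[\alpha,\beta]$, define

$$h_-(T)=\beta^2-\sqrt{(\beta^2-\alpha^2)(\beta^2-T^2)},$$

$$h_+(T)=\alpha^2+\sqrt{(\beta^2-\alpha^2)(T^2-\alpha^2)}.$$

The *Capture Lens* is

$$\{r_0+T\dot r_0+h\mathbf g:\ \alpha\le T\le\beta,\ \ h_-(T)\le h\le h_+(T)\}. \tag{13}$$

When $\dot x_0\neq0$, it is a convex region in the vertical plane of the ballistic trajectory, bounded by an arc of an ellipse and an arc of a hyperbola.

**Theorem 2**: *For any compact convex $CS\subset\mathbb R^3$, a state is 0-step capturable under (12) if and only if its Capture Lens meets $CS$. A fixed CoP and a piecewise constant stiffness with at most two switches are enough.*

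*Proof:* Take a capturing input. The interval $[1/\beta,1/\alpha]$ is backward invariant for $\dot\omega=\omega^2-u$. As in Lemma 2, some solution stays in it for all time. Then $\varphi=e^{-\int_0^t\omega}$ satisfies the hypotheses of Lemma 1, so $p^*\in CS$, with $T\in[\alpha,\beta]$. It remains to bound $h$.

We use a form of the change of variable in [6]. Put $\rho=\varphi^2$ and $\Phi(\rho)=\dot\varphi^2$. Then

$$\Phi(0)=0,\qquad \Phi(1)=T^{-2},\qquad \Phi'=u\in[u_-,u_+],\qquad h=T\int_0^1\frac{d\rho}{2\sqrt{\Phi}}. \tag{14}$$

The first three conditions place $\Phi$ between

$$\Phi_{\rm lo}=\max\{u_-\rho,\ T^{-2}-u_+(1-\rho)\}\quad\text{and}\quad \Phi_{\rm hi}=\min\{u_+\rho,\ T^{-2}-u_-(1-\rho)\},$$

and both of these functions satisfy the same three conditions. Their values at their corners are

$$c_{\rm lo}=\frac{T^2-\alpha^2}{T^2(\beta^2-\alpha^2)},\qquad c_{\rm hi}=\frac{\beta^2-T^2}{T^2(\beta^2-\alpha^2)}.$$

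On a piece of slope $k$, the integral in (14) is the increment of $\sqrt\Phi/k$. Hence $\Phi_{\rm lo}$ and $\Phi_{\rm hi}$ give, respectively,

$$h=\alpha^2+(\beta^2-\alpha^2)T\sqrt{c_{\rm lo}}=h_+(T),\qquad h=\beta^2-(\beta^2-\alpha^2)T\sqrt{c_{\rm hi}}=h_-(T).$$

So $p^*$ lies in the lens, which proves necessity.

Now take a point of $CS$ in the lens, with parameters $(T,h)$. By continuity, some convex combination $\Phi$ of $\Phi_{\rm lo}$ and $\Phi_{\rm hi}$ gives this value of $h$ in (14). It has at most three linear pieces. Solve $\dot\varphi=-\sqrt{\Phi(\varphi^2)}$ with $\varphi(0)=1$, and set $u=\Phi'(\varphi^2)$.

Then (12) holds, $\ddot\varphi=u\varphi$, and $\varphi/\beta\le-\dot\varphi\le\varphi/\alpha$. Lemma 1 applies, and $p^*$ is the chosen point. For large times $u$ equals a constant $u_f$ and $\varphi$ is proportional to $e^{-\sqrt{u_f}\,t}$, so $\gamma=g/(u_f\varphi)+\text{const}$. By (6), $r\to p^*+(g/u_f)e_z$ and $\dot r\to0$. □

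As $u_-\to0$, we have $h_+\to\infty$ and $h_-\to(T^2+\alpha^2)/2$ for $T>\alpha$. This is the shifted ballistic region of [4] and [5, (90)–(91)]. Letting also $u_+\to\infty$ gives the region below the ballistic trajectory.

**Corollary 3**: *On a flat foot with $z_0>0$, a state is capturable under (12) if and only if $x_0+T\dot x_0\in CS$ for some $T\in[\alpha,\beta]$ with*

$$g\,h_-(T)\le z_0+T\dot z_0\le g\,h_+(T). \tag{15}$$

*The capturing motion can be chosen with $z>0$ throughout. If $\dot z_0=0$ and $z_0$ lies between $z_a=g/u_+$ and $z_b=g/u_-$, then (15) reads*

$$|gT^2-z_0|\le\frac{(z_0-z_a)(z_b-z_0)}{z_b-z_a}. \tag{16}$$

*Proof:* Intersect (13) with the plane of the foot. Positivity of $z$ follows from (6), and (16) follows by solving (15) for $T^2$. □

The inner approximation of [11] keeps only the value of $T$ with $z_0+T\dot z_0=gT^2$. The outer approximation, for the same vertical states, allows all of $[\alpha,\beta]$.

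The example in [11] has $g=9.8$ m/s², $z_a=0.5$ m, $z_b=0.8$ m, $z_0=0.6$ m and $\dot z_0=0$, with the toe $0.14$ m ahead of the CoM. There the largest capturable speed is located between $0.5658$ and $0.6261$ m/s. By (16), it equals $0.14\sqrt{18.375}\approx0.6001$ m/s.

## V. Balance with Friction

### A. Foot inside the friction cone

We now also require $u(r-p)\in K$, where the friction cone $K$ is convex and contains $e_z$.

**Corollary 4**: *Suppose $r_0-p\in K$ for every $p\in CS$ that projects onto the forward part of the ballistic line. Then Theorems 1 and 2 hold unchanged with friction.*

*Proof:* Necessity is unaffected. The motions built in both theorems use a fixed CoP $p^*$ of this kind. Since $r_0-p^*$ and $e_z$ belong to $K$, (6) gives $r(t)-p^*\in K$ for all $t$. □

### B. Foot extending beyond the friction cone

Take a horizontal foot, the limits (3), and the Coulomb condition

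$$\|\ddot x\|\le\mu\,uz,\qquad \mu>0. \tag{17}$$

Write $\dot x_0=ve$ with $v>0$ and $\|e\|=1$. If the ballistic line misses $CS$, Theorem 1 rules out capture. Otherwise it meets $CS$ in a chord $\{x_0+\ell e:\ell_1\le\ell\le\ell_2\}$. We use the following quantities:

- $X=e\cdot(x-x_0)$ is the advance of the CoM.
- $P=X+\mu z$ is the farthest forward position of a loaded CoP that friction allows.
- $\Pi(t)=\mu z_0+(v+\mu\dot z_0)t-\mu gt^2/2$ is the value of $P$ in free fall.
- $t_e\le\infty$ is the first time $t\ge0$ at which $\Pi(t)=\ell_2$.
- $\sigma[z]=q[z]/z=\dot z+\omega z$, which is positive.

**Theorem 3**: *Suppose $\ell_1\le\mu z_0<\ell_2$. Suppose also that the push is normal to the front boundary of the foot, meaning $e\cdot(p-x_0)\le\ell_2$ for all $p\in CS$. Then the state is 0-step capturable under (3) and (17) if and only if it satisfies the conditions of Theorem 1 and either $t_e=\infty$ or*

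$$\dot\Pi(t_e)\le\mu\max_{0\le s\le t_e}\sigma[z^s](t_e). \tag{18}$$

*Proof:* The maximum exists by Lemmas 2 and 5.

For necessity, take a capturing motion with profile $z$, and assume $t_e<\infty$. By (17), $\ddot P\ge-\mu g$, so $P\ge\Pi$ and $\dot P\ge\dot\Pi$. Corollary 1(b) gives $\dot X+\omega(X-\ell_2)\le0$. Adding $\mu\sigma[z]$ to both sides, we obtain at time $t_e$

$$\dot\Pi\le\dot P+\omega(P-\ell_2)\le\mu\,\sigma[z].$$

It remains to replace $z$ by some $z^s$. Since $z^0(t_e)\ge z(t_e)\ge z^{t_e}(t_e)$, there is $s\in[0,t_e]$ for which $D=z^s-z$ vanishes at $t_e$. Also $D(s)\le0$. There is then a time in $[s,t_e]$ at which $D\ge0$ and $\dot D\ge0$:

- If $s<t_e$, the maximum of $D$ over $[s,t_e]$ is attained at a point of $(s,t_e]$, and that point works.
- If $s=t_e$, the nonnegative function $z-\underline z$ vanishes at $t_e>0$, so $D(t_e)=\dot D(t_e)=0$.

By Lemma 4(a), $z\le z^s$ on $[t_e,\infty)$. The two heights agree at $t_e$, so Lemma 2 gives $\sigma[z](t_e)\le\sigma[z^s](t_e)$. This proves (18).

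For sufficiency, note that the condition of Theorem 1 gives $vT_{\max}\ge\ell_1$. If $vT_{\min}\le\mu z_0$, the intervals $[vT_{\min},vT_{\max}]$ and $[\ell_1,\mu z_0]$ meet. A fixed CoP at a common point captures the robot, and it respects friction by (6).

Now let $vT_{\min}>\mu z_0$. Take a profile $z=z^s$ that attains the maximum in (18), or any $z^s$ if $t_e=\infty$. Then $v>\mu z_0\omega(0)$, which means $\dot\Pi(0)>\mu\sigma(0)$.

Let $t'$ be the first time at which $\dot\Pi=\mu\sigma$. It is finite because $\dot\Pi\to-\infty$, and $t'\le t_e$ by (18). On $[0,t']$ we have $\dot\Pi>0$, and hence $\ell_1\le\mu z_0\le\Pi\le\ell_2$. On this interval set

$$p=x_0+\Pi e,\qquad x=x_0+(\Pi-\mu z)e.$$

This motion has the right initial state and satisfies $\ddot x=-\mu uz\,e=u(x-p)$. So it solves (2) and meets (17) with equality. At time $t'$,

$$X+\frac{\dot X}{\omega}=\Pi+\frac{\dot\Pi-\mu\sigma}{\omega}=\Pi,$$

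that is, $\xi(t')=p(t')$. Keep the CoP at this point from then on. Corollary 1(c) gives capture, and (6) keeps the force in the friction cone. □

Condition (18) is not implied by Theorem 1. For example, take $\dot z_0=0$ and $\ell_2=vT_{\min}$, and let $v\to\infty$. The left side of (18) diverges while the right side stays bounded.

Moving the CoP can also be essential here. If $F_->0$ and $vT_{\min}>\mu z_0$, every fixed CoP in the Capture Segment violates (17) at once. Yet Theorem 3 gives capture when the foot extends far enough forward.

**Corollary 5**: *Let the foot be a horizontal segment parallel to the push (the 2D VHIP), or a horizontal rectangle with a side parallel to the push. If the ballistic line meets the foot, capturability under (3) and (17) is decided as follows.*

1. *If $\ell_2\le\mu z_0$, apply Theorem 1.*
2. *If $\ell_1\le\mu z_0<\ell_2$, apply Theorem 3.*
3. *If $\mu z_0<\ell_1$, follow free fall until $\Pi=\ell_1$. The state is capturable if and only if this happens in finite time without violating (3), and the state reached is capturable according to case 1 or 2.*

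*Proof:* Case 1 is Corollary 4, and case 2 is Theorem 3. In case 3, as long as $P<\ell_1$, every $p\in CS$ satisfies $\|x-p\|\ge\ell_1-X>\mu z$. So (17) forces $u=0$, and $P=\Pi$. When $P=\ell_1$, the rear end of the chord is exactly $\mu z$ ahead of the CoM, which is case 1 or 2. □

States with $\dot x_0=0$ are covered by Corollary 4.

## VI. Discussion

The limits (3) act on the height and on the normal force. Limits on the leg length or on the norm of the force couple the vertical and horizontal motions, and Theorem 1 does not give their exact capturable set. If the force limits decrease with height, Corollary 1 still holds, but our construction of a highest profile does not apply.

With friction, an oblique push on a foot that extends beyond the friction cone remains open. In that case Theorem 1 gives a necessary condition, and a fixed CoP in the Capture Segment, the foot and the cone gives a sufficient one.

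The inputs constructed here prove capturability, and we make no claim about their robustness. A robust feedback law for the whole interior of these sets would extend the controllers of [5] and [11]. Variable angular momentum and stepping are also not treated.

## VII. Conclusion

Under height and normal force limits satisfying (A1) and (A2), a vertically viable 3D VHIP can stop on a flat foot exactly when the foot meets the Capture Segment. The ends of this segment come from the highest and the lowest admissible vertical motions. Under positive two-sided stiffness bounds alone, the exact region is the Capture Lens, for any compact convex contact set. Friction changes neither answer when the relevant part of the foot starts inside the cone. Under the height and force limits, one further scalar inequality, applied after any forced free fall, settles the remaining cases for a horizontal segment or rectangle aligned with the push.
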